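# CONDITIONING UNDER FINITELY MANY LINEAR CONSTRAINTS: GENERIC EXISTENCE AND A STABILITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K$ be a closed bounded convex subset of an infinite dimensional Banach space $X$. If $X$ has the Radon–Nikodým property, a generic operator $A:X\to\mathbf R^m$ maps $K$ onto a closed set. In particular, $X$ has proximinal subspaces of every finite codimension. Norm stability of the solutions of $Ax=b$, $x\in K$, for all boundary data $b$ at once, depends on $m$. In $L^r[0,1]$, with $1<r<\infty$ and $q=\max(2,r)$, the hölderian operators are dense for every $K$ if and only if $(m-1)(q-1)<2$. In Hilbert space the optimal exponent for two constraints is $1/4$. With three there may be no exponent, and with four even well-posedness may fail, on an open set of operators.

## 1. INTRODUCTION

Attouch and Wets [1] proved that a minimizer is stable with respect to the epi-distance once the problem is well conditioned, that is, once the objective grows at a definite rate away from the minimizer. Their test case is the nearest point problem, where the growth comes from uniform convexity of the norm. They ask how the hölder exponent depends on the geometry of the space, and they point out that in spaces such as $\ell^1$ and $L^1$ nearest points may be missing or multiple.

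We ask when the conditioning hypothesis can be obtained by an arbitrarily small change in the constraints, with no curvature assumption on the objective. The model problem is

$$\text{minimize } \|x\|_K\quad\text{subject to } Ax=b, \tag{1.1}$$

where $\|\cdot\|_K$ is an *arbitrary* equivalent norm on $X$, with unit ball $K$, and $A:X\to\mathbf R^m$. This is the nearest point problem for the subspace $\ker A$. We may perturb $A$, but the perturbed operator must serve for *all* $b$.

For $m=1$ the answer is classical. By Stegall's principle [15], a generic functional gives a well posed problem if $X$ has the Radon–Nikodým property (RNP). The results of Fabian [8] and of Borwein and Preiss [4] give growth of order $q$ for a dense set of functionals, if $X$ has an equivalent norm with modulus of convexity of power type $q$. In finite dimensions, the theorems of Ewald, Larman and Rogers [7] and Zalgaller [16] give uniqueness for almost every $A$, whatever $m$.

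In infinite dimensions the case $m=2$ already brings new difficulties. Brown [6] found a rotund reflexive space in which the metric projection onto a subspace of codimension two is discontinuous. Read [12] renormed $c_0$ so that no subspace of codimension two is proximinal; see also [3], [10], [13]. As far as we know, it had not been decided whether this can happen in a space with the RNP.

Our results separate existence from stability. Theorem 3.1 shows that generic existence holds for every $m$ precisely in the spaces with the RNP. In separable ones, uniqueness is generic too. Stability is governed by the number

$$\alpha=\alpha(m,q):=1-\frac{(m+1)(q-1)}{2q}=\frac{2-(m-1)(q-1)}{2q}. \tag{1.2}$$

Take, for instance, $X=\ell^q$ with $1<q<\infty$.

- If $\alpha>0$, a generic $A$ is well conditioned (Theorem 4.3). If also $q\ge2$, a dense set of operators is hölderian of order $\alpha$ (Theorem 4.1), and for $m=2$ this order is optimal (Theorem 5.1).
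- If $\alpha=0$, some equivalent norm admits an open set of operators none of which is hölderian. If $\alpha<0$, some equivalent norm admits an open set of ill conditioned operators (Theorem 5.1).

In $\ell^1$, well conditioning is generic for every $m$ and every equivalent norm. When $\alpha=0$ we do not decide whether well conditioning *without a rate* is generic.

The slicing in Section 3 is modelled on the description of Radon–Nikodým sets by Ghoussoub and Maurey [9]. Section 4 uses the convexity of volume along shadow systems, due to Rogers and Shephard [14]. A threshold relating the dimension of the range to asymptotic smoothness occurs, for a different problem, in the differentiability theory of Lindenstrauss, Preiss and Tišer [11].

## 2. CONDITIONING FOR LINEAR CONSTRAINTS

Throughout, $X$ is a real Banach space and $K\subset X$ is nonempty, closed, convex and contained in the ball of radius $R>0$ about the origin. We write $\mathcal L$ for the space of bounded operators from $X$ to euclidean $\mathbf R^m$, and $B$ for the closed unit ball of $\mathbf R^m$. A property is *generic* if it holds outside a meager subset of $\mathcal L$. The operator $x\mapsto w(x)y$ is denoted by $y\otimes w$, and $h_C(f):=\sup_Cf$. For $A\in\mathcal L$ put

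$$E_A:=\operatorname{cl}AK,\qquad K_A(b,\delta):=\{x\in K:|Ax-b|\le\delta\}.$$

The boundary $\partial E_A$ is taken in $\mathbf R^m$. It consists of the data in $E_A$ for which the usual constraint qualification fails.

**DEFINITION 2.1** *The* conditioning modulus *of $A$ on $K$ is*

$$\mu_A(\delta):=\sup_{b\in\partial E_A}\operatorname{diam}K_A(b,\delta),\qquad\delta>0 .$$

*We call $A$* well conditioned *if $\mu_A(0+)=0$, and* hölderian of order $\alpha\in(0,1]$ *if $\mu_A(\delta)\le C\delta^\alpha$ for some $C$ and all $\delta>0$.*

Section 6 relates this to the conditioning of [1]. Although the definition involves only boundary data, it controls all data.

**PROPOSITION 2.2** *If $A$ is well conditioned, then $AK$ is closed and each $b\in\partial E_A$ has exactly one preimage in $K$. If $\mu_A(\delta)\le C\delta^\alpha$ with $0<\alpha\le1$, then*

$$d(x,K\cap A^{-1}b)\le C|Ax-b|^\alpha\qquad\forall x\in K,\ \forall b\in AK. \tag{2.1}$$

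**PROOF** For $b\in\partial E_A$, the sets $K_A(b,\delta)$ are nonempty, closed and nested, and their diameters tend to zero. They therefore meet in one point. Also $E_A=\operatorname{conv}\partial E_A\subset AK$.

For (2.1), assume $Ax\neq b$ and extend the ray from $Ax$ through $b$ to its last point $b'$ in $E_A$. Let $x'\in K$ be the preimage of $b'$, and let $\lambda=|Ax-b|/|Ax-b'|\le1$. Then $x+\lambda(x'-x)$ belongs to $K\cap A^{-1}b$. Its distance from $x$ is at most $\lambda C|Ax-b'|^\alpha\le C|Ax-b|^\alpha$. □

**LEMMA 2.3** *If $\|A'-A\|\le\varepsilon/R$, then for every $b'\in\partial E_{A'}$ there is $b\in\partial E_A$ such that $K_{A'}(b',\delta)\subset K_A(b,\delta+2\varepsilon)$ for all $\delta$. Hence $\{A:\mu_A(0+)<t\}$ is open, and the well conditioned operators form a $G_\delta$ set.*

**PROOF** The sets $E_A$ and $E_{A'}$ are within Hausdorff distance $\varepsilon$. It suffices to find $b\in\partial E_A$ with $|b-b'|\le\varepsilon$. If $b'\notin\operatorname{int}E_A$, take its nearest point in $E_A$. Otherwise let $y$ be a unit outer normal to $E_{A'}$ at $b'$, and note that $b'+sy\notin E_A$ for $s>\varepsilon$. □

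We use the theorem of Ewald, Larman and Rogers [7] in the following form: the directions of the segments contained in the boundary of a compact convex subset of $\mathbf R^{m+1}$ form a null set. This is trivial when the set has no interior. For $g\in X^*$ put

$$\mu_A^g(\delta):=\sup_{b\in\partial E_A}\operatorname{diam}g(K_A(b,\delta)).$$

**LEMMA 2.4** *For each $g\in X^*$, a generic $A$ satisfies $\mu_A^g(0+)=0$.*

**PROOF** These operators form a $G_\delta$ set by Lemma 2.3, so we need only prove density. Given $A$, let $L$ be the closure of $\{(Ax,g(x)):x\in K\}$. Choose $v\in\mathbf R^m$, as small as we wish, such that $\partial L$ contains no segment parallel to $(-v,1)$.

Put $A'=A+v\otimes g$ and $\Pi(\xi,s)=\xi+sv$, so that $\Pi L=E_{A'}$. For $b\in\partial E_{A'}$, the convex set $L\cap\Pi^{-1}b$ lies in $\partial L$, and hence is a single point. Compactness of $L$ and $\partial E_{A'}$ now gives $\mu^g_{A'}(0+)=0$. □

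## 3. EXISTENCE OF SOLUTIONS

**EXISTENCE THEOREM 3.1** *The following statements are equivalent:*

(i) *$X$ has the RNP;*

(ii) *for every $K$ and every $m\ge1$, the set $AK$ is closed for generic $A\in\mathcal L$.*

*If they hold and $X$ is separable, then for generic $A$ every $b\in\partial E_A$ has exactly one preimage in $K$.*

We shall see in Section 5 that approximate solutions need not converge, so Proposition 2.2 cannot give this result. We work instead with the weak\* closure $\widetilde K$ of $K$ in $X^{**}$. Each $A$ extends weak\* continuously to $X^{**}$, and $A\widetilde K=E_A$. Call a weak\* compact convex subset of $\widetilde K$ a *cell*. Distances are measured in the norm of $X^{**}$.

The first lemma is the reason why the number of constraints plays no role.

**LEMMA 3.2** *If a cell $C$ is at positive distance from $K$, then $\{A:AC\cap\partial E_A=\emptyset\}$ is open and dense.*

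**PROOF** We may assume $C\neq\emptyset$. The condition says that

$$h_C(A^*y)<h_K(A^*y) \tag{3.1}$$

for all unit vectors $y$. Cover the unit sphere by finitely many caps $S_e=\{y:|y|=1,\ \langle y,e\rangle\ge1/2\}$ with $|e|=1$. The operators satisfying (3.1) on a given cap form an open set, and it suffices to show that this set is dense.

Fix $A$, $\varepsilon>0$, and $s>0$ smaller than the distance from $C$ to $K$. Choose a finite set $F\subset K$ such that

$$h_F(A^*y)>h_K(A^*y)-\varepsilon s/2\qquad\text{for all }|y|=1 .$$

Weak\* separation of $\operatorname{conv}F$ from $C+sB_{X^{**}}$ gives $g\in X^*$ with $\|g\|=1$ and $\min_Fg\ge h_C(g)+s$. Let $A'=A+\varepsilon\,e\otimes g$. For $y\in S_e$ we have $\lambda:=\varepsilon\langle y,e\rangle\ge\varepsilon/2$, and therefore

$$h_K(A'^*y)\ge h_F(A^*y)+\lambda\min_Fg>h_K(A^*y)+\lambda h_C(g)\ge h_C(A'^*y).\qquad\square$$

For a cell $Z$ and $\varepsilon>0$, let $N(Z,\varepsilon)$ be the set of operators $A$ with the following defect: for some $b\in AZ\cap\partial E_A$, no $x\in K$ satisfies both $d(x,Z)<\varepsilon$ and $|Ax-b|<\varepsilon$.

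**LEMMA 3.3** *The set $N(Z,\varepsilon)$ is nowhere dense.*

**PROOF** Fix $A_0$. Cover $E_{A_0}$ by finitely many closed balls $Q_l$ of diameter $\varepsilon/4$, and put $C_l=\{z\in Z:A_0z\in Q_l\}$. By Lemma 3.2, there is an open dense set of operators $A$ such that $AC_l$ misses $\partial E_A$ whenever $C_l$ is at positive distance from $K$.

Take such an $A$ with $\|A-A_0\|<\varepsilon/(4R)$. If $z\in Z$ and $b=Az\in\partial E_A$, then $z$ lies in some $C_l$ at distance zero from $K$. For $z'\in C_l$,

$$|Az'-b|\le|(A-A_0)(z'-z)|+|A_0(z'-z)|\le3\varepsilon/4 .$$

Any $x\in K$ close enough to $C_l$ therefore satisfies both inequalities. So $N(Z,\varepsilon)$ is nowhere dense near each $A_0$. □

Stegall's principle [15] states the following. Let $X$ have the RNP, and let $\psi:K\to\mathbf R$ be lower semicontinuous and bounded below. Then there are $f\in X^*$ of arbitrarily small norm such that $f-\psi$ attains its maximum on $K$ at a point to which every maximizing sequence converges.

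**LEMMA 3.4** *Let $X$ have the RNP, let $D$ be a nonempty cell, and let $t>0$. Then $D=Z\cup D'$, where $Z$ and $D'$ are cells, $D'\neq D$, and for some $\gamma>0$,*

$$\operatorname{diam}\{x\in K:d(x,Z)<\gamma\}\le t. \tag{3.2}$$

*The set in (3.2) is allowed to be empty.*

**PROOF** Apply Stegall's principle to $\psi=d(\cdot,D)$. We get $f$ with $\|f\|\le1$, a point $\bar x\in K$ and $\gamma>0$ such that, for $x\in K$,

$$f(x)-\psi(x)\ge f(\bar x)-\psi(\bar x)-3\gamma\ \Longrightarrow\ \|x-\bar x\|\le t/2 .$$

Put $c=f(\bar x)-\psi(\bar x)-\gamma$, $Z=D\cap\{f\ge c\}$ and $D'=D\cap\{f\le c\}$. If $d(x,Z)<\gamma$, then $f(x)\ge c-\gamma$ and $\psi(x)<\gamma$, which proves (3.2). Every point of $D'$ is at distance at least $\psi(\bar x)+\gamma$ from $\bar x$, so $D'\neq D$. □

**PROOF OF THEOREM 3.1** Assume (i).

*Step 1: a tree of cells.* Given a nonempty cell $D$ and $t>0$, put $D_0=D$. As long as $D_\beta\neq\emptyset$, use Lemma 3.4 to write $D_\beta=Z_\beta\cup D_{\beta+1}$. At limit ordinals take intersections. The process ends with the empty set. We call the $Z_\beta$ the *children* of $D$. The *weight* of $Z_\beta$ at $A$ is the excess

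$$e(AD_\beta,AD_{\beta+1}):=\sup\{d(b,AD_{\beta+1}):b\in AD_\beta\},$$

where the distance to the empty set is $+\infty$.

If $b\in AD$, compactness shows that the first ordinal $\beta'$ with $b\notin AD_{\beta'}$ is a successor, say $\beta+1$. Thus

$$b\in AD\ \Longrightarrow\ b\in AZ\ \text{ for some child $Z$ of positive weight at }A. \tag{3.3}$$

Moreover, for fixed $A$ and $\eta>0$, only finitely many children have weight greater than $\eta$. Indeed, each such child supplies a point of $AD_\beta$ at distance greater than $\eta$ from $AD_{\beta+1}$. These points form an $\eta$-separated subset of the compact set $E_A$.

Build a tree with root $\widetilde K$ at level $0$. The nodes of level $n$ are the children of the nodes of level $n-1$, formed with $t=1/n$.

*Step 2: the exceptional set.* For a node $Z$ and an integer $l\ge1$, let $U(Z,l)$ be the set of operators at which $Z$ and all its ancestors, other than the root, have weight greater than $1/l$.

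If $\|A-A_0\|<1/(4lR)$, a weight greater than $1/l$ at $A$ is greater than $1/(2l)$ at $A_0$. By Step 1 and induction on $n$, the family $\{U(Z,l):Z\text{ of level }n\}$ is therefore locally finite. A locally finite union of nowhere dense sets is nowhere dense. By Lemma 3.3, the set

$$\mathcal N:=\bigcup_{n,l,i\ge1}\ \bigcup_{Z\text{ of level }n}U(Z,l)\cap N(Z,1/i)$$

is meager.

*Step 3: the solution.* Let $A\notin\mathcal N$ and $b\in\partial E_A$. By (3.3) there is a branch $Z^1\supset Z^2\supset\cdots$ of nodes of positive weight with $b\in AZ^n$ for all $n$. Hence $A\notin N(Z^n,1/i)$ for all $n$ and $i$. Let $\gamma_n$ be the constant in (3.2) for $Z^n$. We can choose $x_n\in K$ with

$$d(x_n,Z^n)<\min(\gamma_1,\dots,\gamma_n),\qquad|Ax_n-b|<1/n .$$

For $k\ge n$ we have $d(x_k,Z^n)<\gamma_n$, so $\{x_k:k\ge n\}$ has diameter at most $1/n$. The sequence converges to some $x\in K$ with $Ax=b$. Thus $AK\supset\operatorname{conv}\partial E_A=E_A$, which is (ii).

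If $X$ is separable, uniqueness follows from Lemma 2.4, applied to a sequence of functionals that separates points.

Finally, a space without the RNP contains a separable nondentable $K$. By the Bourgain–Stegall theorem [5, Theorem 3.5.5], the functionals that attain their supremum on such a set form a meager subset of $X^*$. So (ii) fails for $m=1$. □

## 4. STABILITY RESULTS

Let $p$ be the exponent conjugate to $q$, so that $\alpha=1-(m+1)/(2p)$. Both results of this section use the functional

$$V(A):=\operatorname{vol}_m(E_A+B),$$

which is continuous on $\mathcal L$ and bounded on bounded sets. Its merit is that it detects a *single* ill conditioned boundary point.

**STABILITY THEOREM 4.1** *Suppose that $X$ has an equivalent norm with modulus of convexity of power type $q\ge2$, and that $(m-1)(q-1)<2$. Then, for every $K$, the operators that are hölderian of order $\alpha(m,q)$ are dense in $\mathcal L$. In particular, a generic operator is well conditioned.*

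The new case is $m=2$, $q<3$, where $\alpha=(3-q)/(2q)$.

**LEMMA 4.2** *Let $y$ be a unit outer normal to $E_A$ at $b\in\partial E_A$. Let $0<\delta\le1/4$, $x,x'\in K_A(b,\delta)$, and let $w\in X^*$ satisfy $w(x-x')=8\delta$. Then, with $c_m>0$ depending only on $m$,*

$$V(A+y\otimes w)+V(A-y\otimes w)-2V(A)\ge c_m\,\delta^{(m+1)/2}. \tag{4.1}$$

**PROOF** The open convex set $G_s=(A+s\,y\otimes w)K+\operatorname{int}B$ has volume $V(A+s\,y\otimes w)$. Its image under the orthogonal projection $\pi$ onto $y^\perp$ does not depend on $s$. Over a point $z$ of this image, $G_s$ is an interval $(l_s(z),u_s(z))$, where

$$u_s(z)=\sup\{\langle y,A\xi+e\rangle+s\,w(\xi):\ \xi\in K,\ |e|<1,\ \pi(A\xi+e)=z\}.$$

So $u_s(z)$ is convex in $s$, and likewise $l_s(z)$ is concave. Every $z$ therefore contributes a nonnegative amount to the left side of (4.1).

Suppose $|z-\pi b|<\sqrt\delta$. Then $\pi Ax$ and $\pi Ax'$ are within $\frac32\sqrt\delta<1$ of $z$. Using $\sqrt{1-r^2}\ge1-r^2$, we get

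$$u_1(z)\ge\langle y,b\rangle+1+w(x)-\tfrac{13}4\delta,\qquad u_{-1}(z)\ge\langle y,b\rangle+1-w(x')-\tfrac{13}4\delta .$$

Since $u_0(z)\le\langle y,b\rangle+1$, it follows that $u_1(z)+u_{-1}(z)-2u_0(z)\ge\delta$. Integrate over these $z$. □

**PROOF OF THEOREM 4.1** After renorming, the dual norm satisfies

$$\|f+g\|^p+\|f-g\|^p\le2\|f\|^p+S\|g\|^p \tag{4.2}$$

for some constant $S$; see [2]. In this proof we give $\mathcal L$ the equivalent norm $(\sum_i\|a_i\|^p)^{1/p}$, where the $a_i$ are the rows of the operator. It also satisfies (4.2).

We recall the Borwein–Preiss principle [4, Theorem 2.6]. Let $\Phi$ be lower semicontinuous and bounded below on a Banach space, finite at $A_0$, and let $\eta>0$. Then, for a suitable function $\Theta=\sum_n\lambda_n\|\cdot-A_n\|^p$ with $\lambda_n\ge0$ summable and $(A_n)$ convergent, $\Phi+\Theta$ attains its minimum at some $A$ with $\|A-A_0\|<\eta$.

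Take $\Phi=-V$ on the closed ball of radius $2\eta$ about $A_0$, and $\Phi=+\infty$ elsewhere. By (4.2) there is a constant $\Lambda$ such that

$$V(A+D)+V(A-D)-2V(A)\le\Lambda\|D\|^p\qquad\text{whenever }\|D\|\le\eta. \tag{4.3}$$

Let $\delta\le1/4$, $b\in\partial E_A$ and $x,x'\in K_A(b,\delta)$, with $t=\|x-x'\|>0$. Choose $w$ with $\|w\|=8\delta/t$ and $w(x-x')=8\delta$. Put $D=y\otimes w$, with $y$ as in Lemma 4.2.

If $\|D\|>\eta$, then $t\le C\delta$. Otherwise (4.1) and (4.3) give $\delta^{(m+1)/2}\le C(\delta/t)^p$. In both cases $t\le C'\delta^\alpha$, with $C'$ independent of $b$ and $\delta$. For $\delta>1/4$ we use the boundedness of $K$. Genericity follows from Lemma 2.3. □

If no rate is required, only the asymptotic geometry of $X$ matters, and values $q<2$ become available. We say that $X$ has a *lower $q$-estimate* if there are finite rank operators $P_n$, converging pointwise to the identity, and $\kappa\ge1$ such that

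$$\Big(\sum_j\|(P_{n_{j+1}}-P_{n_j})x\|^q\Big)^{1/q}\le\kappa\|x\|\qquad\forall x\in X,\ \forall\,n_1<n_2<\cdots. \tag{4.4}$$

Every $\ell^q$-sum of a sequence of finite dimensional spaces has this property.

**THEOREM 4.3** *Suppose that $X$ has a lower $q$-estimate, $1\le q<\infty$, and that $(m-1)(q-1)<2$. Then, for every $K$, a generic $A\in\mathcal L$ is well conditioned.*

**PROOF** Fix $0<t\le1$. We first show that a dense set of operators has the following property: for some $n$ and some $\delta>0$,

$$\|x-P_nx\|\le t\qquad\forall x\in K_A(b,\delta),\ \forall b\in\partial E_A. \tag{4.5}$$

Suppose that it fails throughout the closed ball of radius $\eta\le1$ about $A_0$. Let $M$ be a large integer, let $\varepsilon=\eta\kappa^{-1}M^{-1/p}$, and let $\theta>0$ be fixed below. We construct $A_1,\dots,A_M$ in this ball, together with integers $n_0<n_0'<n_1<n_1'<\cdots$.

Given $A_j$, write $E_j=E_{A_j}$ and choose a finite $F\subset K$ with $E_j\subset A_jF+\theta B$. Take $n_j$ larger than the preceding integers, and so large that $\|x-P_nx\|\le\theta$ for $x\in F$ and $n\ge n_j$. Since (4.5) fails, there are $b_j\in\partial E_j$, $x_j\in K_{A_j}(b_j,\varepsilon t/2)$ and $n_j'>n_j$ with $\|(P_{n'_j}-P_{n_j})x_j\|>t$. Choose $g_j\in X^*$ of norm one such that $w_j=g_j\circ(P_{n_j'}-P_{n_j})$ satisfies $w_j(x_j)>t$. With $y_j$ a unit outer normal to $E_j$ at $b_j$, put

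$$A_{j+1}=A_j+\varepsilon\,y_j\otimes w_j .$$

By (4.4) and Hölder's inequality, $\|A_{j+1}-A_0\|\le\varepsilon\kappa M^{1/p}=\eta$, so the construction can continue.

As $|w_j|\le2\theta$ on $F$, we have $E_j\subset E_{j+1}+3\theta B$. Also $\langle y_j,A_{j+1}x_j-b_j\rangle\ge\varepsilon t/2$, so the ball $A_{j+1}x_j+B$ has a cap of height $\varepsilon t/2$ outside $E_j+B$. Hence, with $c>0$ depending only on $m$,

$$V(A_j)+2c(\varepsilon t)^{(m+1)/2}\le\operatorname{vol}_m\big(E_{j+1}+(1+3\theta)B\big)\le(1+3\theta)^mV(A_{j+1}).$$

Since $V$ is bounded on the ball, we can fix $\theta$ so small that every step increases $V$ by at least $c(\varepsilon t)^{(m+1)/2}$. The total increase is then at least $c(\eta t/\kappa)^{(m+1)/2}M^\alpha$. As $\alpha>0$, this is impossible for large $M$, and density is proved.

Now let $A$ satisfy (4.5). By Lemma 2.3 so does every operator near $A$, with the same $n$ and a smaller $\delta$. Choose finitely many $f_i\in X^*$ with $\|P_nx\|\le\max_i|f_i(x)|$ for all $x$. By Lemma 2.4 there are $A'$ arbitrarily near $A$ with $\mu^{f_i}_{A'}(0+)=0$ for all $i$. For these, $\mu_{A'}(0+)\le2t$. So the open set $\{A:\mu_A(0+)<3t\}$ is dense. Intersect over $t=1,1/2,1/3,\dots$. □

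## 5. EXAMPLES

We now show that the threshold and the exponent cannot be improved. We assume that $X$ contains unit vectors $e_1,e_2,\dots$ with an *upper $q$-estimate*:

$$\Big\|\sum_ia_ie_i\Big\|\le\kappa\|a\|_q\qquad\forall a\in\ell^q. \tag{5.1}$$

This holds whenever $X$ contains an isomorphic copy of $\ell^q$.

**THEOREM 5.1** *Assume (5.1) with $1<q<\infty$. Let $m\ge2$, $\alpha=\alpha(m,q)$, and let $A_0\in\mathcal L$ be surjective. If $\alpha>0$, let a positive function $\omega$ be given with $\omega(\delta)/\delta^\alpha\to0$ as $\delta\downarrow0$. Then there are an equivalent norm on $X$, with unit ball $K$, and a neighborhood $\mathcal U$ of $A_0$ such that for every $A\in\mathcal U$:*

(a) *if $\alpha<0$, $A$ is not well conditioned;*

(b) *if $\alpha=0$, $A$ is not hölderian of any order;*

(c) *if $\alpha>0$, $\limsup_{\delta\downarrow0}\mu_A(\delta)/\omega(\delta)=\infty$.*

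The set $K$ will carry a segment in the direction $e_i$ near each point $u_i$ of a dense subset of a paraboloid. A perturbation can repair the problem near $u_i$ by tilting that segment. However, $K$ is designed so that each later tilt raises the whole surface relative to the earlier segments. The next lemma shows that the repairs cannot cover the paraboloid.

Let $\Omega$ be the closed unit ball of $\mathbf R^{m-1}$. Consider finitely or countably many pairs $(t_j,\delta_j)\in(0,1]\times[0,1]$ such that

$$\sum_j\ \sum_{H>\delta_j/2}(t_jH^{-\alpha})^{p/(p+1)}\le c_0, \tag{5.2}$$

where $H$ runs through $1/2,1/4,1/8,\dots$. Assign to each integer $i\ge1$ a type $j(i)$ and a point $u_i\in\Omega$, in such a way that the points of each type are dense in $\Omega$.

**LEMMA 5.2** *There is $c_0=c_0(m,p)>0$ for which (5.2) has the following consequence. Let $b_i\in\mathbf R^m$ satisfy $\sum_i|b_i|^p\le2^{-p}$, and put $f_i(s)=\langle(s,1),b_i\rangle$. Then some $s\in\Omega$ satisfies*

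$$t_{j(i)}|f_i(s)|\le\delta_{j(i)}+\frac12|s-u_i|^2+\frac1p\sum_{l\ge i}|f_l(s)|^p\qquad\forall i. \tag{5.3}$$

**PROOF** Constants in this proof depend only on $m$ and $p$. On $\Omega$ we have $|f_i|\le2|b_i|\le1$. Suppose that (5.3) fails at $s$ for an index $i$ of type $j$. Choose the dyadic $H$ with $H<t_j|f_i(s)|\le2H$. Then $H>\delta_j/2$, and

$$|b_i|>\frac H{2t_j},\qquad|s-u_i|<2\sqrt H,\qquad\sum_{l\ge i}|f_l(s)|^p<2pH. \tag{5.4}$$

Fix $j$ and $H$, and put $\gamma=(t_jH^{-\alpha})^{p/(p+1)}$. We claim that the points $s\in\Omega$ satisfying (5.4) for some $i$ form a set of measure at most $C\gamma$. Write $\rho_i=\sum_{l\ge i}|b_l|^p$.

The indices with $\rho_i\le H\gamma^{-p}$ form a tail. At most $Ct_j^pH^{1-p}\gamma^{-p}$ of them satisfy the first inequality in (5.4). By the second inequality, they account for measure at most

$$Ct_j^pH^{1-p+(m-1)/2}\gamma^{-p}=C(t_jH^{-\alpha})^p\gamma^{-p}=C\gamma .$$

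If there are other indices, let $k$ be the last of them, and consider the seminorm

$$\nu(y)=\Big(\sum_{l\ge k}|\langle y,b_l\rangle|^p\Big)^{1/p}.$$

At some coordinate vector its value is at least $c\rho_k^{1/p}>cH^{1/p}/\gamma$. So there is $v\in\mathbf R^m$ with $|v|\ge cH^{1/p}/\gamma$ and $|\langle v,\cdot\rangle|\le\nu$. For any $i\le k$, the third inequality in (5.4) then gives

$$|\langle v,(s,1)\rangle|\le C\gamma|v| .$$

This confines $s$ to a set of measure $O(\gamma)$. To see it, write $v=(v',v_m)$. If $|v'|\ge|v|/4$, the set lies in a slab of width $O(\gamma)$. Otherwise $|\langle v,(s,1)\rangle|\ge|v|/2$ on $\Omega$, and the set is empty unless $C\gamma\ge1/2$.

The claim is proved. Summing over $j$ and $H$, we find that (5.3) fails on a set of measure at most $Cc_0$. For small $c_0$ this is less than the measure of $\Omega$. □

**PROOF OF THEOREM 5.1** We construct $K$ and $\mathcal U$ such that

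$$\mu_A(\delta)\ge2t_j\qquad\text{for all }A\in\mathcal U,\text{ all }j,\text{ and all }\delta>2\delta_j. \tag{5.5}$$

*Step 1: the neighborhood.* Let $J:\mathbf R^m\to X$ be a linear right inverse of $A_0$. By (5.1), $(\sum_i|g(e_i)|^p)^{1/p}\le\kappa\|g\|$ for $g\in X^*$. After discarding finitely many $e_i$, we may assume that $\sum_i|A_0e_i|^p<2^{-p}$. Choose $\mathcal U$ so small that, for $A\in\mathcal U$, the matrix $AJ$ is invertible with $\|AJ\|\le2$, and $\bar A=(AJ)^{-1}A$ satisfies

$$\|\bar A\|\le\|A_0\|+1,\qquad\sum_i|\bar Ae_i|^p\le2^{-p}.$$

Then $\bar AJ$ is the identity and $\mu_A(2\delta)\ge\mu_{\bar A}(\delta)$.

*Step 2: the norm.* Put $v=J(0,1)$. For $u\in\Omega$ and $\|a\|_q\le1$, let

$$z(u,a)=J\Big(u,\,-\tfrac12|u|^2-\tfrac1q\|a\|_q^q\Big)+\sum_la_le_l .$$

Let $G$ consist of all these points, together with the points

$$z(u_i,a)-\delta_{j(i)}v\pm t_{j(i)}e_i,\qquad\text{where }\|a\|_q\le1\text{ and }a_l=0\text{ for }l\ge i. \tag{5.6}$$

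The set $G$ is bounded. Choose $\Lambda$ such that $|\langle(s,1),\bar Ax\rangle|\le\Lambda$ for all $s\in\Omega$, $A\in\mathcal U$ and $x\in G\cup B_X$. Let $K$ be the closed convex hull of

$$B_X\cup(G+\Lambda v)\cup(-G-\Lambda v).$$

It is the unit ball of an equivalent norm.

*Step 3: an ill conditioned point.* Fix $A\in\mathcal U$ and apply Lemma 5.2 with $b_i=\bar Ae_i$. For the resulting $s$, put $f=\langle(s,1),\bar A\,\cdot\rangle$ and $f_l=f_l(s)=f(e_l)$. Then $f(v)=1$, $\sum_l|f_l|^p\le1$, and

$$f(z(u,a))=\tfrac12|s|^2-\tfrac12|s-u|^2+\sum_l\big(a_lf_l-\tfrac1q|a_l|^q\big).$$

By Young's inequality this is largest at $\bar z=z(s,\bar a)$, where $\bar a_l=|f_l|^{p-1}\operatorname{sign}f_l$. Note that $\|\bar a\|_q\le1$. The maximum is

$$f(\bar z)=\tfrac12|s|^2+\tfrac1p\sum_l|f_l|^p\ge0 .$$

At the points (5.6), the value of $f$ is at most

$$f(\bar z)-\tfrac12|s-u_i|^2-\tfrac1p\sum_{l\ge i}|f_l|^p-\delta_{j(i)}+t_{j(i)}|f_i|,$$

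which does not exceed $f(\bar z)$, by (5.3). By the choice of $\Lambda$, the point $\bar z+\Lambda v$ therefore maximizes $f$ on $K$. Hence $b=\bar A(\bar z+\Lambda v)$ belongs to $\partial E_{\bar A}$.

Fix a type $j$, and let $i\to\infty$ through indices of that type with $u_i\to s$. Let $z_i^\pm$ be the two points (5.6) in which $a$ is $\bar a$ truncated before the index $i$. Then

$$z_i^\pm\mp t_je_i\to\bar z-\delta_jv,\qquad\bar Ae_i\to0 .$$

So, for any $\delta>\delta_j$, both points $z_i^\pm+\Lambda v$ eventually lie in $K_{\bar A}(b,\delta)$. Their distance is $2t_j$. This proves (5.5).

*Step 4: the parameters.* In each case, (5.2) holds when $c>0$ is small enough.

(a) Use a single type, with $\delta_1=0$ and $t_1=c$. The series in (5.2) is geometric, and (5.5) gives $\mu_A(0+)\ge2c$.

(b) Take $\delta_j=2^{-j}$ and $t_j=cj^{-6}$. The inner sum has $j$ terms, and $p/(p+1)>1/2$. By (5.5), $\mu_A(2^{2-j})\ge2cj^{-6}$, which excludes every positive order.

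(c) Choose $\delta_j\downarrow0$ with $\omega(4\delta_j)\le4^{-j}\delta_j^\alpha$, and put $t_j=c2^{-j}\delta_j^\alpha$. The inner sum is $O\big((c2^{-j})^{p/(p+1)}\big)$. By (5.5), $\mu_A(4\delta_j)/\omega(4\delta_j)\ge c2^{j+1}$. □

## 6. APPLICATION TO PROJECTIONS AND PENALIZATION

We return to the nearest point problem of [1, Section 5]. Let $K$ be the unit ball of an equivalent norm $\|\cdot\|_K$, let $A$ be surjective, and put $N=\ker A$. In the next proposition distances are measured in $\|\cdot\|_K$. As in [1], $\operatorname{haus}_\rho(N,D)$ is the larger of the excesses $e(N\cap\rho K,D)$ and $e(D\cap\rho K,N)$.

**PROPOSITION 6.1**

(a) *If $AK$ is closed, every point has a nearest point in $N$. This point is unique if the points of $\partial E_A$ have unique preimages in $K$.*

(b) *$A$ is well conditioned if and only if, for every $x_0$, all minimizing sequences of $\|x_0-\cdot\|_K$ on $N$ converge.*

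(c) *Let $A$ be hölderian of order $\alpha$. There are $c,C>0$ with the following property. If $d(x_0,N)=1$ and $\bar z$ is the nearest point to $x_0$ in $N$, then*

$$\|x_0-z\|_K\ge1+c\|z-\bar z\|_K^{1/\alpha}\qquad\text{for }z\in N,\ \|z-\bar z\|_K\le1. \tag{6.1}$$

*If moreover $\rho\ge\|x_0\|_K+2$ and $D\subset X$ satisfies $\operatorname{haus}_\rho(N,D)\le1$, then every nearest point $z_D$ to $x_0$ in $D$ satisfies*

$$\|z_D-\bar z\|_K\le C\operatorname{haus}_\rho(N,D)^\alpha. \tag{6.2}$$

**PROOF** The set $E_A$ is the unit ball of the quotient norm on $\mathbf R^m$. By homogeneity we may assume that $d(x_0,N)=1$, which means that $b=Ax_0\in\partial E_A$. The nearest points are exactly the points $x_0-x$ with $x\in K\cap A^{-1}b$. This gives (a).

Let $\bar z$ be a nearest point, and let $z\in N$ satisfy $\|x_0-z\|_K\le1+s$ with $s>0$. Both $x_0-\bar z$ and $(x_0-z)/(1+s)$ belong to $K_A(b,s|b|)$. Hence

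$$\|z-\bar z\|_K\le s+C\mu_A(s|b|). \tag{6.3}$$

With Proposition 2.2, this proves (6.1) and the direct implication in (b).

Conversely, suppose $\mu_A(0+)>0$. By compactness there are $b\in\partial E_A$ and $x_n,x_n'\in K$, a fixed distance or more apart, with $Ax_n\to b$ and $Ax_n'\to b$. Let $J$ be a right inverse of $A$. Then $JAx_n-x_n$ and $JAx_n'-x_n'$ are minimizing sequences in $N$ for $x_0=Jb$. Interlacing them gives one that diverges.

For (6.2), put $\varepsilon=\operatorname{haus}_\rho(N,D)$. Since $\bar z\in\rho K$, we have $\|x_0-z_D\|_K\le1+\varepsilon$, so $z_D\in\rho K$. Choose $z\in N$ within $2\varepsilon$ of $z_D$ and apply (6.3) with $s\downarrow3\varepsilon$. □

Inequality (6.1) is the conditioning hypothesis of [1], with $\varphi(r)=cr^{1/\alpha}$. In an infinite dimensional space the surjections form an open dense subset of $\mathcal L$, so Theorem 3.1 has the following consequence.

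**COROLLARY 6.2** *An infinite dimensional Banach space with the RNP has proximinal subspaces of every finite codimension. If it is separable, it has Chebyshev subspaces of every finite codimension. In either case its norm attaining functionals contain an infinite dimensional linear subspace.*

**PROOF** Only the last assertion remains. By Theorem 3.1 and Baire's theorem in $(X^*)^{\mathbf N}$, there is a sequence $(f_i)$ such that each $(f_1,\dots,f_m)$ is surjective and maps $B_X$ onto a closed set. Every finite linear combination of the $f_i$ then attains its norm. □

For $1<r<\infty$ and $q=\max(2,r)$, the space $L^r[0,1]$ has modulus of convexity of power type $q$ and contains a copy of $\ell^q$. Theorems 4.1 and 5.1 thus apply with the same $q$.

**COROLLARY 6.3** *For $X=L^r[0,1]$, $1<r<\infty$, the worst case over all equivalent norms is as follows.*

| | $1<r\le2$ | $2<r<3$ | $r=3$ | $r>3$ |
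|---|---|---|---|---|
| $m=2$ | order $1/4$ | order $(3-r)/(2r)$ | no hölder order | ill conditioned |
| $m=3$ | no hölder order | ill conditioned | ill conditioned | ill conditioned |
| $m\ge4$ | ill conditioned | ill conditioned | ill conditioned | ill conditioned |

*An order is attained on a dense set of operators for every equivalent norm, and no larger order has this property. Each of the other entries holds, for some equivalent norm, throughout a nonempty open set of operators.*

The sequence spaces behave differently when $r<2$. By Theorems 4.3 and 5.1, in $\ell^r$ with $1<r<\infty$, well conditioning is generic for every $K$ when $m<(r+1)/(r-1)$. For larger values $m>(r+1)/(r-1)$ it can fail on an open set. In $\ell^1$ it is generic for all $m$.

**REMARK 6.4** Suppose that $A$ satisfies (2.1) on a general $K$, and that $f_0$ is lipschitz on $K$ with constant $\lambda$. Moving each $x\in K$ to a nearby solution of $Ax=b$ shows that

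$$\inf_{x\in K}\{f_0(x)+\lambda C|Ax-b|^\alpha\}=\inf\{f_0(x):x\in K,\ Ax=b\}\qquad\forall b\in AK .$$

In a Hilbert space, any pair of linear constraints can therefore be perturbed arbitrarily little so that a fourth root penalty gives the exact optimal value. The same penalty works for all feasible right-hand sides, and no constraint qualification is needed.
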